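\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{WH^1(\Omega)}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{p^{\mathrm f}}
\newcommand{\pc}{p^{\mathrm c}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{An Elementary Proof of Deterministic Time Reversal in Diffusion Based Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
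\maketitle

\begin{abstract}
Elamvazhuthi, Gadginmath and Pasqualetti showed that a controllable driftless or linear system can retrace the densities of a noising diffusion under deterministic feedback. Their proof relies on extension theory for sub-Riemannian Sobolev spaces, discreteness of the spectrum of the sub-Laplacian, an irreducibility criterion for semigroups, and the superposition principle. We give a short proof of all three of their realization theorems that quotes none of these results. The sub-Laplacian is inverted using the inverse function theorem and a finite cover. Positivity of the densities follows from one differential inequality, and the trajectories are obtained from one $L^1$ estimate. The proof also works under weaker hypotheses. For linear systems it reaches the terminal time, which the original theorem does not.
\end{abstract}

\section{Introduction}

Denoising diffusion suggests a way to design feedback laws. One spreads a target density over the state space by a diffusion, and then asks the control system to run through the same densities backwards, without noise. The main theoretical result of Elamvazhuthi, Gadginmath and Pasqualetti \cite{EGP} is that this can be done. A bracket generating driftless system can reverse a diffusion even when the noise acts in directions that the system cannot actuate \cite[Theorem IV.8]{EGP}. When the noise enters through the control channels, a score feedback reverses it, for both driftless and linear systems \cite[Theorems IV.13 and IV.18]{EGP}.

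There are three difficulties. The first feedback law contains the inverse of a degenerate elliptic operator on a domain with boundary. Each feedback law has a density in its denominator. Finally, the closed loop need not be Lipschitz, so its trajectories have to be constructed. In \cite{EGP} each difficulty is referred to a general theory. This paper settles each one directly.

\subsection{Contribution}

\begin{enumerate}
\item \textbf{Inversion without compact embeddings:} The argument in \cite{EGP} passes from non-characteristic domains to non-tangentially accessible domains \cite{MM}, then to extension domains \cite{GN}, and then to a discrete spectrum with a simple lowest eigenvalue \cite{EB}. Only a Poincar\'e inequality on one fixed domain is needed, with no control of the constant. We prove it by moving points along the control vector fields (Proposition~\ref{prop:poincare}). No sub-Riemannian distance or subelliptic estimate appears. The same inequality gives positivity of the densities (Lemma~\ref{lem:pos}).

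\item \textbf{Trajectories from one estimate:} The laws to be tracked have densities, so their mollifications converge strongly in $L^1$. As a result, a single estimate gives both the compactness of the approximate trajectories and the equation for their limit (Proposition~\ref{prop:paths}).

\item \textbf{Realization theorems at full strength:} Theorems~\ref{thm:one}, \ref{thm:two} and \ref{thm:lti} contain the three theorems of \cite{EGP}, with the same feedback laws. The first needs only a $C^1$ boundary and reaches the terminal time for $H^1$ targets. The second needs neither controllability nor boundary regularity. The third reaches the terminal time, allows Dirac targets, and has no stability hypothesis.
\end{enumerate}

Beyond calculus, ordinary differential equations and measure theory, we use the Riesz representation theorem, the spectral theorem for the operator of a closed form, the tightness criterion on path space, and the Gaussian solution of a linear Fokker--Planck equation.

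\paragraph*{Comparison with prior work}
The auxiliary statements below are essentially known, and several ideas in their proofs are borrowed. The first feedback law goes back to the nonholonomic Moser theorem of Khesin and Lee \cite{KL}. The earlier treatments on domains \cite{EGP0,E24} also invert the sub-Laplacian by way of \cite{GN}. Scale-invariant Poincar\'e inequalities on control balls, which are much finer than ours, are due to Jerison \cite{J}, and Lanconelli and Morbidelli \cite{LM} derive such inequalities from families of controlled paths. Our observation is that at one fixed scale Krener's accessibility argument \cite{Kr} supplies enough paths, and that one more flow handles the boundary. The positivity proof adapts Nash's logarithmic estimate \cite{N}. Lemma~\ref{lem:smooth} is the finite expected length argument found in \cite[Section 8.1]{AGS} and \cite{TT}. Proposition~\ref{prop:paths} is a special case of Ambrosio's superposition principle \cite{AGS,AC}. We keep its scheme of mollifying and comparing with continuous vector fields, but we do not need the superlinear action functional and the convexity estimate used there for tightness.

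\paragraph*{Recent work on time reversal}
The flow matching approach of \cite{E25} also obtains trajectories by quoting the superposition principle. The notes \cite{E26} discuss denoising feedback, including explicit scores for linear systems, at an intentionally formal level. Cont \cite{C} gives regularity conditions under which the densities of a reflected diffusion are carried by a unique regular Lagrangian flow. Uniqueness is a separate question, and in the driftless case it is claimed neither in \cite{EGP} nor here.

\section{Problem setting and preliminary notions}

We study the system
\begin{equation}\label{eq:sys}
\dot x=g_0(x)+\sum_{i=1}^m g_i(x)u_i,\qquad g_i\in C^\infty(\Rd;\Rd).
\end{equation}
A Borel feedback law $u=\pi(t,x)$ gives the closed loop field $v=g_0+\sum_i\pi_ig_i$. A curve of densities $\rho_t$ solves the \emph{continuity equation} with flux $J=v\rho$ if
\begin{equation}\label{eq:ce}
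\int\zeta\rho_t\,dx-\int\zeta\rho_0\,dx=\int_0^t\!\!\int\nabla\zeta\cdot J\,dx\,ds
\qquad\text{for all $t$ and all }\zeta\in C_c^\infty(\Rd).
\end{equation}

\begin{definition}[Deterministic realization]
A curve of probability laws $(\rho_t)$ has a \textbf{deterministic realization} on $[0,\tau]$ under $v$ (or under $\pi$) if there is a probability measure $\Pb$ on $C([0,\tau];\Rd)$ with two properties. First, $\Pb$-almost every path $\gamma$ is absolutely continuous and satisfies $\dot\gamma_t=v(t,\gamma_t)$ for a.e.\ $t$. Second, $\gamma_t$ has law $\rho_t$ for every $t\in[0,\tau]$.
\end{definition}

The measures on pairs $(y,\gamma)$ used in \cite{EGP} are the images of such $\Pb$ under $\gamma\mapsto(\gamma_0,\gamma)$.

\begin{problem}[Time reversal]\label{prob}
Given a horizon $T>0$ and a forward diffusion with laws $\pf_t$ started at the target $p_0$, find a feedback law under which $\pc_t:=\pf_{T-t}$ has a deterministic realization.
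\end{problem}

\subsection*{The Two Forward Processes}

Write $Y_i=g_i\cdot\nabla$, $Y_i^*\zeta=-\dv(g_i\zeta)$ and $\nabla_c=(Y_1,\dots,Y_m)$. For a bounded open set $\Omega\subset\Rd$, consider the Hilbert space
\[
\W=\{f\in L^2(\Omega):\ Y_if\in L^2(\Omega),\ 1\le i\le m\},
\]
with derivatives taken in the sense of distributions on $\Omega$. Let $L^2_\perp(\Omega)$ consist of the functions in $L^2(\Omega)$ with integral zero. The sub-Laplacian $\A$, written $\A^1$ in \cite{EGP}, is defined as follows: $\A\psi=\eta$ means that $\psi\in\W$, $\eta\in L^2(\Omega)$ and
\begin{equation}\label{eq:poisson}
\int_\Omega\nabla_c\psi\cdot\nabla_c\xi\,dx=\int_\Omega\eta\,\xi\,dx\qquad\text{for all }\xi\in\W.
\end{equation}

The noise density $p_n$ is a probability density on $\Omega$, bounded above and below by positive constants. Put $d\nu=p_n\,dx$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Let $L\ge0$ be the self-adjoint operator on $L^2(\nu)$ associated with the closed form $\int\nabla_cf\cdot\nabla_c\xi\,d\nu$ on $\W$. For a probability density $p_0\in L^2(\Omega)$, set
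\begin{equation}\label{eq:fwd}
h_t=e^{-tL}(p_0/p_n),\qquad \pf_t=p_nh_t .
\end{equation}
This is the mild solution of the zero flux Fokker--Planck equation \cite[(24)--(25)]{EGP}, because multiplication by $p_n$ carries our form and inner product to those of \cite{EGP}. For driftless systems there are two choices of forward process.
\begin{enumerate}
\item \textbf{Algorithm 1} uses \eqref{eq:fwd} with the coordinate fields in place of the $g_i$. Thus $\nabla_c$ and $\W$ become $\nabla$ and $H^1(\Omega)$ in the definition of $L$, though not in that of $\A$.
\item \textbf{Algorithm 2} uses \eqref{eq:fwd} as written.
\end{enumerate}

By the spectral theorem, $t\mapsto h_t$ is continuous in $L^2$ for $t\ge0$, and $\|h_t\|_\nu\le\|h_0\|_\nu$. For $t>0$ it is $C^1$ in $L^2$, continuous in $\W$, and satisfies
\begin{equation}\label{eq:weak}
\int\dot h_t\,\xi\,d\nu=-\int\nabla_ch_t\cdot\nabla_c\xi\,d\nu\qquad\text{for all }\xi\in\W .
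\end{equation}
Since $\|\nabla_cf\|_\nu=\|L^{1/2}f\|_\nu$ and $\lambda^{1/2}e^{-t\lambda}\le t^{-1/2}$ for $\lambda\ge0$, we also have
\begin{equation}\label{eq:smoothing}
\|\nabla_ch_t\|_\nu\le t^{-1/2}\|h_0\|_\nu,\qquad\text{and}\qquad
\|\dot h_t\|_\nu\le t^{-1/2}\|\nabla_ch_0\|_\nu\ \text{ if }h_0\in\W .
\end{equation}

Densities and feedback laws on $\Omega$ are extended by zero, and we take Borel versions of functions defined almost everywhere. The constant $C$ may change from line to line.

\section{Analysis}

We answer Problem~\ref{prob} in four steps.
\begin{enumerate}
\item \textbf{Step 1: Inverting the sub-Laplacian.} See Proposition~\ref{prop:poincare}.
\item \textbf{Step 2: Positivity of the forward density.} See Lemma~\ref{lem:pos}.
\item \textbf{Step 3: From an integrable flux to trajectories.} See Lemma~\ref{lem:smooth} and Proposition~\ref{prop:paths}.
\item \textbf{Step 4: Integrability of the reversing flux.} See Theorems~\ref{thm:one}, \ref{thm:two} and \ref{thm:lti}. In each case the terminal time is reached through a bound of order $(T-t)^{-1/2}$.
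\end{enumerate}
The theorems are proved where they are stated. The lemmas and propositions are proved in the Appendix.

\subsection{Analysis of Algorithm 1 (Driftless Systems)}

\begin{assumption}[Controllable driftless system]\label{as:rank}
We have $g_0\equiv0$, and the fields $g_1,\dots,g_m$ and their iterated Lie brackets span $\Rd$ at each point of $\Omega$.
\end{assumption}

\begin{assumption}[Non-characteristic domain]\label{as:dom}
The bounded open set $\Omega$ is connected and has a $C^1$ boundary. At each $x\in\partial\Omega$, some $g_i(x)$ is not tangent to $\partial\Omega$.
\end{assumption}

These are the standing Assumptions IV.1 and IV.3 of \cite{EGP}, with $C^1$ in place of $C^2$. The last condition is phrased there as the existence of a non-tangential admissible curve at $x$. This is the same condition, since admissible velocities at $x$ are combinations of the $g_i(x)$. On such a domain the coordinate fields also satisfy both assumptions, so the results below apply to both forward processes.

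We multiply the $g_i$ by a cutoff equal to $1$ near $\overline\Omega$. Their flows $\phi^i_s$ are then global, with Jacobians bounded above and below for $|s|\le1$. The following standard facts need neither assumption.

\begin{lemma}[Calculus along flows]\label{lem:flow}
Let $f\in\W$.
\begin{enumerate}
\item[(a)] If $U$ is open, $|s|\le1$, and $\phi^i_r(U)\subset\Omega$ for all $r$ between $0$ and $s$ inclusive, then $\|f\circ\phi^i_s-f\|_{L^2(U)}\le C\|\nabla_cf\|_2$. The constant depends only on the vector fields.
\item[(b)] If $F\in C^1(\R)$ and $F'$ is bounded, then $F(f)\in\W$ and $\nabla_cF(f)=F'(f)\nabla_cf$.
\item[(c)] If $f\ge0$, then $\nabla_cf=0$ a.e.\ on $\{f=0\}$.
\end{enumerate}
\end{lemma}

Controllability and the boundary enter only through the next result.

\begin{proposition}[Poincar\'e inequality and invertibility]\label{prop:poincare}
Under Assumptions~\ref{as:rank} and \ref{as:dom}, there is a constant $C$ such that
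\begin{equation}\label{eq:poincare}
\min_{c\in\R}\|f-c\|_2\le C\|\nabla_cf\|_2\qquad\text{for all }f\in\W .
\end{equation}
Consequently, for each $\eta\in L^2_\perp(\Omega)$ the equation $\A\psi=\eta$ has a unique solution $\psi=\A^{-1}\eta$ in $L^2_\perp(\Omega)$, and $\|\nabla_c\A^{-1}\eta\|_2\le C\|\eta\|_2$.
\end{proposition}

The same inequality allows us to divide by the forward density.

\begin{lemma}[Positivity]\label{lem:pos}
Each $\pf_t$ in \eqref{eq:fwd} is a probability density. If \eqref{eq:poincare} holds, then $\pf_t>0$ a.e.\ in $\Omega$ for every $t>0$.
\end{lemma}

We next pass from densities to trajectories, first for smooth data and then in general.

\begin{lemma}[Smooth flux]\label{lem:smooth}
Let $\rho>0$ and $J$ be smooth on $[0,\tau)\times\Rd$, with $\int\rho_t\,dx=1$, $\partial_t\rho+\dv J=0$ and $J\in L^1((0,\tau)\times\Rd)$. Put $v=J/\rho$. For a.e.\ $y$, the solution $X_t(y)$ of $\dot x=v(t,x)$, $x(0)=y$, exists on $[0,\tau)$ and extends to an absolutely continuous curve on $[0,\tau]$. If $y$ has law $\rho_0$, then $X_t(y)$ has law $\rho_t$ for $t<\tau$, and the law of $X_\tau(y)$ is the weak limit of $\rho_t$ as $t\uparrow\tau$.
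\end{lemma}

\begin{proposition}[Integrable flux]\label{prop:paths}
Let $\rho\in C([0,\tau];L^1(\Rd))$ be a curve of probability densities, and let $v$ be a Borel vector field. If $J=v\rho$ lies in $L^1((0,\tau)\times\Rd)$ and \eqref{eq:ce} holds, then $\rho$ has a deterministic realization on $[0,\tau]$ under $v$.
\end{proposition}

If every $\rho_t$ vanishes outside $\Omega$, then almost every path lies in $\Omega$ at all rational times, and hence in $\overline\Omega$ at all times. The cutoff of the $g_i$ therefore has no effect on the trajectories. We can now prove the main theorem.

\begin{theorem}[Realization for the generic forward process]\label{thm:one}
Let Assumptions~\ref{as:rank} and \ref{as:dom} hold, let $p_0\in L^2(\Omega)$ be a probability density, and let $\pf$ be the forward density of Algorithm 1. Then the feedback law
\begin{equation}\label{eq:pi1}
\pi_i(t,\cdot)=\frac{Y_i\A^{-1}\partial_t\pc_t}{\pc_t},\qquad 0\le t<T,
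\end{equation}
is well defined a.e.\ in $\Omega$. Under this law, $\pc$ solves \eqref{eq:ce} and has a deterministic realization on $[0,T-\epsilon]$ for every $\epsilon\in(0,T)$. If $p_0/p_n\in H^1(\Omega)$, the same holds with $\epsilon=0$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:poincare} and Lemma~\ref{lem:pos} to the coordinate fields. For $t<T$ they show that $\pc_t$ is a probability density that is positive a.e.\ in $\Omega$. Conservation of mass gives $\partial_t\pc_t\in L^2_\perp(\Omega)$.

Now apply Proposition~\ref{prop:poincare} to the fields $g_i$. The function $q_t=\nabla_c\A^{-1}\partial_t\pc_t$ is continuous in $L^2$ for $t<T$, and $\|q_t\|_2\le C\|\partial_t\pc_t\|_2$. Thus $\pi=q/\pc$ is well defined, and its flux is $J=\sum_iq_ig_i$. For $\zeta\in C_c^\infty(\Rd)$, taking $\xi=\zeta|_\Omega$ in \eqref{eq:poisson} gives
\[
\frac{d}{dt}\int\zeta\,\pc_t\,dx=\int_\Omega q_t\cdot\nabla_c\zeta\,dx=\int\nabla\zeta\cdot J_t\,dx .
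\]
Since $\Omega$ is bounded, $\|J_t\|_1\le C\|\partial_t\pc_t\|_2$. This is bounded on $[0,T-\epsilon]$. If $p_0/p_n\in H^1(\Omega)$, it is at most $C(T-t)^{-1/2}$ by \eqref{eq:smoothing}, and so is integrable on $[0,T]$. In both cases Proposition~\ref{prop:paths} applies.
\end{proof}

In \cite{EGP}, where $p_n$ is smooth on $\overline\Omega$, the case $\epsilon=0$ requires $p_0$ to lie in the domain $\mathcal D(\mathcal B^1)$ of the Neumann Laplacian. That domain is contained in $H^1(\Omega)$, so Theorem~\ref{thm:one} covers this case.

\subsection{Analysis of Algorithm 2 (Score Matching)}

\subsubsection{Driftless Systems}
Here the forward equation already displays a flux along the control fields, so no operator has to be inverted.

\begin{theorem}[Realization by the nonholonomic score]\label{thm:two}
Let $g_0\equiv0$, let $\Omega$ be any bounded open set, and let $p_0\in L^2(\Omega)$ be a probability density. Let $\pf=p_nh$ be the forward density of Algorithm 2. Under the feedback law
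\begin{equation}\label{eq:pi2}
\pi_i(t,\cdot)=\frac{Y_ih_{T-t}}{h_{T-t}},
\end{equation}
taken to be zero where $h_{T-t}=0$, the curve $\pc$ solves \eqref{eq:ce} and has a deterministic realization on $[0,T]$. Under Assumptions~\ref{as:rank} and \ref{as:dom}, the denominator is positive a.e.\ in $\Omega$ for each $t<T$.
\end{theorem}

\begin{proof}
Put $q_t=p_n\nabla_ch_{T-t}$. By Lemma~\ref{lem:pos} and Lemma~\ref{lem:flow}(c), $\pc_t$ is a probability density and $q_t$ vanishes a.e.\ where $\pc_t$ does. Hence $\pi\pc=q$, and the flux is $J=\sum_iq_ig_i$. Equation \eqref{eq:weak} with $\xi=\zeta|_\Omega$ gives $\frac{d}{dt}\int\zeta\pc_t\,dx=\int\nabla\zeta\cdot J_t\,dx$. By \eqref{eq:smoothing}, $\|J_t\|_1\le C(T-t)^{-1/2}$, so Proposition~\ref{prop:paths} applies on $[0,T]$. The last assertion follows from Proposition~\ref{prop:poincare} and Lemma~\ref{lem:pos}.
\end{proof}

For smooth $p_n$, the product rule turns \eqref{eq:pi2} into $Y_i\pf_{T-t}/\pf_{T-t}-Y_ip_n/p_n$, which is the law in \cite[Theorem IV.13]{EGP}.

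\subsubsection{Linear Time Invariant Systems}
Now let \eqref{eq:sys} be $\dot x=Ax+Bu$ on $\Rd$, with $(A,B)$ controllable. The forward process \cite[(6)]{EGP} is $dX=-AX\,dt+\sqrt2\,B\,dW$. For a compactly supported initial law $p_0$, its density at time $t>0$ is
\begin{equation}\label{eq:gauss}
\pf_t(x)=\int K_t(x-e^{-tA}y)\,p_0(dy),\qquad
\Sigma_t=2\int_0^te^{-sA}BB^\top e^{-sA^\top}ds,
\end{equation}
where $K_t$ is the centered Gaussian density with covariance $\Sigma_t$. Controllability makes $\Sigma_t$ positive definite. Thus $\pf$ is smooth and positive for $t>0$, tends weakly to $p_0$ as $t\downarrow0$, and solves
\begin{equation}\label{eq:linfp}
\partial_t\pf=\dv\big(Ax\,\pf+BB^\top\nabla\pf\big).
\end{equation}
The kernel displayed in \cite{EGP} has $A$ in place of $-A$ and omits the factor $2$. We follow the forward equation of that paper, since this is the process that the stated feedback reverses. We make no assumption on the spectrum of $A$, so either sign convention for stability is covered.

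\begin{theorem}[Realization for linear systems]\label{thm:lti}
Let $(A,B)$ be controllable, and let $p_0$ be a compactly supported probability measure. Under $\pi(t,\cdot)=B^\top\nabla\log\pf_{T-t}$, the curve $\pc$ has a deterministic realization on the closed interval $[0,T]$.
\end{theorem}

\begin{proof}
The flux is $J=Ax\,\pc+BB^\top\nabla\pc$, and \eqref{eq:linfp} gives $\partial_t\pc+\dv J=0$ for $t<T$. By Lemma~\ref{lem:smooth} it suffices to show that $J\in L^1$. The first term is integrable, because the first moments of $\pf_t$ are bounded on $[0,T]$. For the second, \eqref{eq:gauss} and the Cauchy--Schwarz inequality give
\[
\|B^\top\nabla\pf_t\|_1\le\int|B^\top\Sigma_t^{-1}x|\,K_t(x)\,dx\le\big(\tr B^\top\Sigma_t^{-1}B\big)^{1/2}.
\]
The Lyapunov equation $\dot\Sigma=2BB^\top-A\Sigma-\Sigma A^\top$ yields
\[
\tr B^\top\Sigma_t^{-1}B=\tr A+\frac12\frac{d}{dt}\log\det\Sigma_t .
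\]
The function $\det\Sigma_t$ is analytic on $\R$ and positive for $t>0$. Its zero at $t=0$ therefore has finite order, and its logarithmic derivative is $O(1/t)$ on $(0,T]$. Hence $\|B^\top\nabla\pf_t\|_1\le Ct^{-1/2}$, which is integrable.
\end{proof}

Restricting the paths to $[0,T-\epsilon]$ gives \cite[Theorem IV.18]{EGP}. In any realization on $[0,T]$ the endpoint $\gamma_T$ has law $p_0$, so the three target set results of \cite{EGP} follow together. For linear systems, exact arrival replaces convergence in probability.

\begin{corollary}[Target set control]
Suppose that $p_0$ is concentrated on a Borel set $\Omega_{\rm target}$. Then $\Pb(\gamma_T\in\Omega_{\rm target})=1$ in Theorems~\ref{thm:two} and \ref{thm:lti}, and also in Theorem~\ref{thm:one} when $p_0/p_n\in H^1(\Omega)$.
\end{corollary}

\section{Conclusion}

Deterministic time reversal needs an integrable flux that the system can produce and that vanishes wherever the density does. For score feedback, the forward equation supplies this flux. For the generic forward process, it comes from a Poincar\'e inequality at a single scale, which is an elementary consequence of accessibility. The argument gives no explicit Poincar\'e constant. Like \cite{EGP}, it does not decide whether Theorem~\ref{thm:one} holds with $\epsilon=0$ for every $p_0\in L^2(\Omega)$.

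\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Drop the index $i$, and let $U$ and $s$ be as in (a). For $\zeta\in C_c^\infty(U)$, let $\zeta_r$ be the density of the image of $\zeta\,dx$ under $\phi_r$. Then $\zeta_r\in C_c^\infty(\Omega)$ and $\partial_r\zeta_r=Y^*\zeta_r$. Hence, for every $f\in L^2(\Omega)$,
\begin{equation}\label{eq:dual}
\frac{d}{dr}\int(f\circ\phi_r)\,\zeta\,dx=\int f\,Y^*\zeta_r\,dx .
\end{equation}
For $f\in\W$ the right side equals $\int((Yf)\circ\phi_r)\,\zeta\,dx$. Therefore
\[
f\circ\phi_s-f=\int_0^s(Yf)\circ\phi_r\,dr\quad\text{in }L^2(U),
\]
and (a) follows from the bounds on the Jacobians.

If $\overline U\subset\Omega$, this identity holds for all small $|s|$, and it shows that $(f\circ\phi_s-f)/s\to Yf$ in $L^2(U)$ as $s\to0$. When $f\ge0$, the quotient is nonnegative on $\{f=0\}$ for $s>0$ and nonpositive there for $s<0$. This proves (c).

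Along a subsequence, the quotients converge a.e.\ and are dominated in $L^2(U)$. Along it, $(F(f)\circ\phi_s-F(f))/s\to F'(f)Yf$ in $L^2(U)$. Applying \eqref{eq:dual} to $F(f)$ at $r=0$ identifies this limit with the distribution $YF(f)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poincare}]
Call an open set $U\subset\Rd$ \emph{good} if there is a constant $C$ such that
\[
\min_{c\in\R}\|f-c\|_{L^2(U\cap\Omega)}\le C\|\nabla_cf\|_2\qquad\text{for all }f\in\W .
\]
We show that every point of $\overline\Omega$ has a good neighborhood, and then use a finite cover.

\emph{Interior points.} Let $x\in\Omega$. Choose a ball $U_0$ about $x$ and an interval $I=(-\delta,\delta)$, $\delta\le1$, such that every path that starts in $U_0$ and follows at most $d$ of the flows, for times in $I$, stays in $\Omega$. We claim that for each $k\le d$ there are indices $i_1,\dots,i_k$ for which
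\[
I^k\ni s\longmapsto\Phi_s(x):=\phi^{i_k}_{s_k}\circ\dots\circ\phi^{i_1}_{s_1}(x)
\]
has rank $k$ at some point. This is trivial for $k=0$. If it holds for some $k<d$, then a neighborhood of that point is embedded onto a $k$-dimensional submanifold $M\subset\Omega$. Some $g_j$ fails to be tangent to $M$ at some point $\Phi_s(x)$. Otherwise all brackets would be tangent to $M$, contrary to Assumption~\ref{as:rank}. Taking $i_{k+1}=j$ gives rank $k+1$ at $(s,0)$, which proves the claim.

Take $k=d$, and let $s^*$ be a point of rank $d$. The map $(y,s)\mapsto(y,\Phi_s(y))$ has invertible differential at $(x,s^*)$. It therefore carries an open subset of $U_0\times I^d$ diffeomorphically, with bounded Jacobian, onto a product of balls $U\times V$ with $x\in U$. Hence
\[
\int_V\!\int_U|f(y)-f(z)|^2\,dy\,dz\le C\int_{I^d}\|f-f\circ\Phi_s\|^2_{L^2(U_0)}\,ds\le C\|\nabla_cf\|_2^2 .
\]
For the last inequality, write $f\circ\Phi_s-f$ as a telescoping sum of $d$ increments, each along one flow, then change variables and apply Lemma~\ref{lem:flow}(a) to each. Choosing $c=f(z)$ for a suitable $z\in V$ shows that $U$ is good.

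\emph{Boundary points.} Let $x\in\partial\Omega$. In a ball $N$ about $x$ we have $\Omega\cap N=\{b>0\}$, where $b$ is $C^1$, $b(x)=0$ and $\nabla b(x)\neq0$. By Assumption~\ref{as:dom}, after shrinking $N$ and possibly reversing a field, $g_i\cdot\nabla b>0$ on $N$ for some $i$. So $b$ increases along the flow $\phi=\phi^i$ in $N$.

Fix a small $s>0$. Then $\phi_s(x)$ lies in $\Omega$, and has a good neighborhood $U'\subset\Omega$. Choose a neighborhood $U$ of $x$ with $\phi_s(U)\subset U'$ and $\phi_r(U)\subset N$ for $0\le r\le s$. Since $b$ increases, $\phi_r(U\cap\Omega)\subset\Omega$ for these $r$. Now
\[
\|f-c\|_{L^2(U\cap\Omega)}\le\|f-f\circ\phi_s\|_{L^2(U\cap\Omega)}+C\|f-c\|_{L^2(U')},
\]
and Lemma~\ref{lem:flow}(a) shows that $U$ is good.

\emph{The finite cover.} Cover $\overline\Omega$ by finitely many good sets $U_j$ that meet $\Omega$. Given $f$, let $c_j$ be the minimizing constant for $U_j$. If $U_j\cap U_k\cap\Omega$ is nonempty, it has positive measure, and the triangle inequality on this set gives $|c_j-c_k|\le C\|\nabla_cf\|_2$. Since $\Omega$ is connected, any two of the sets are joined by a chain of such overlaps. So $\|f-c_1\|_2\le C\|\nabla_cf\|_2$, which is \eqref{eq:poincare}.

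\emph{Invertibility.} The minimizing constant in \eqref{eq:poincare} is the mean of $f$. Thus $\W\cap L^2_\perp(\Omega)$ is a Hilbert space under the norm $\|\nabla_c\xi\|_2$, and the functional $\xi\mapsto\int\eta\xi\,dx$ has norm at most $C\|\eta\|_2$ on it. The Riesz theorem gives a unique $\psi$ in this space that satisfies \eqref{eq:poisson} for all $\xi$ of mean zero, and $\|\nabla_c\psi\|_2\le C\|\eta\|_2$. For constant $\xi$, both sides of \eqref{eq:poisson} vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Let $F\in C^2(\R)$ have bounded first and second derivatives. Then $\int F(h_t)\,d\nu$ is continuous for $t\ge0$. By Lemma~\ref{lem:flow}(b) we may take $\xi=F'(h_t)$ in \eqref{eq:weak}, which gives
\begin{equation}\label{eq:entropy}
\frac{d}{dt}\int F(h_t)\,d\nu=-\int F''(h_t)\,|\nabla_ch_t|^2\,d\nu,\qquad t>0 .
\end{equation}
The choice $F(r)=r$ gives $\int h_t\,d\nu=1$. A convex $F$ that vanishes on $[0,\infty)$ and is positive elsewhere gives $h_t\ge0$.

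Now assume \eqref{eq:poincare}. It also holds in $L^2(\nu)$, because $p_n$ is bounded above and below. For $\delta>0$, put $\ell_t=\log(h_t+\delta)$ and $G(t)=\int\ell_t\,d\nu$. Taking $F(r)=\log(r+\delta)$ for $r\ge0$ in \eqref{eq:entropy} gives $G'=\|\nabla_c\ell_t\|_\nu^2\ge0$. Also $\int h_t\ell_t\,d\nu\ge0$, since $h_t\ell_t\ge h_t\log h_t\ge h_t-1$. Therefore
\[
-G\le\int h_t\,(\ell_t-G)\,d\nu\le\|h_0\|_\nu\,\|\ell_t-G\|_\nu\le\sqrt{\kappa\,G'},
\]
where $\kappa>0$ does not depend on $\delta$ or $t$.

If $G(t)<0$, then $G<0$ on $[0,t]$, and $(-1/G)'\ge1/\kappa$ on $(0,t)$. Integrating gives $-1/G(t)\ge t/\kappa$. In all cases, then, $G(t)\ge-\kappa/t$. Letting $\delta\downarrow0$, monotone convergence gives $\int\log h_t\,d\nu\ge-\kappa/t$. Hence $h_t>0$ a.e.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For $t<\tau$, let $O_t$ be the open set of points $y$ whose solution exists on $[0,t]$. On $O_t$ the map $X_t$ is a diffeomorphism onto its image. Liouville's formula and the continuity equation give
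\[
\rho_t(X_t(y))\det DX_t(y)=\rho_0(y).
\]
So $X_t$ carries $\rho_0\mathbf 1_{O_t}$ to $\rho_t\mathbf 1_{X_t(O_t)}$. The mean length of the maximal solutions is therefore
\[
\int_0^\tau\!\!\int_{O_t}|v(t,X_t(y))|\,\rho_0(y)\,dy\,dt\le\int_0^\tau\!\!\int|J|\,dx\,dt<\infty .
\]
A maximal solution of finite length is bounded, so it exists on all of $[0,\tau)$, and it extends absolutely continuously to $\tau$. Thus $O_t$ has full measure. It follows that $\rho_t\mathbf 1_{X_t(O_t)}$ has mass one, and so equals $\rho_t$ a.e. The assertion at time $\tau$ holds because $X_t\to X_\tau$ a.e.
\end{proof}

For the last proof, write $\osc_\delta\gamma=\sup_{|t-s|\le\delta}|\gamma_t-\gamma_s|$. We use the following criterion \cite[Theorems 5.1 and 7.3]{B}. A sequence of probability measures $\Pb_k$ on $C([0,\tau];\Rd)$ has a weakly convergent subsequence if the laws of $\gamma_0$ are tight and $\lim_{\delta\downarrow0}\limsup_k\Pb_k(\osc_\delta\gamma\ge a)=0$ for every $a>0$.

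\begin{proof}[Proof of Proposition~\ref{prop:paths}]
Extend $\rho$ by $\rho_0$ for $t<0$ and by $\rho_\tau$ for $t>\tau$, and extend $J$ by zero. By \eqref{eq:ce}, $\partial_t\rho+\dv J=0$ in the sense of distributions on $\R^{1+d}$. Convolve $\rho$ and $J$ with the centered Gaussian of covariance $k^{-1}\mathrm{Id}$ on $\R^{1+d}$. The resulting pair $(\rho^k,J^k)$ satisfies the hypotheses of Lemma~\ref{lem:smooth}, so $\rho^k$ has a realization $\Pb_k$ on $[0,\tau]$ under $J^k/\rho^k$. Moreover, $J^k\to J$ in $L^1(\R^{1+d})$, and $\rho^k_t\to\rho_t$ in $L^1(\Rd)$ for every $t$.

For a vector field $w$, put
\[
D_w(\gamma)=\sup_{0\le t\le\tau}\Big|\gamma_t-\gamma_0-\int_0^tw(s,\gamma_s)\,ds\Big|,\qquad
e(w)=\int_0^\tau\!\!\int|v-w|\,\rho\,dx\,dt .
\]
Let $w$ range over $C_c([0,\tau]\times\Rd;\Rd)$. These fields are dense in $L^1(\rho\,dx\,dt)$, so $\inf_we(w)=0$. The one estimate we need is
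\begin{equation}\label{eq:key}
\E_kD_w\le\E_k\int_0^\tau|\dot\gamma_t-w(t,\gamma_t)|\,dt=\int_0^\tau\!\!\int|J^k-w\rho^k|\,dx\,dt\ \xrightarrow[k\to\infty]{}\ e(w).
\end{equation}

\emph{Compactness.} We have $\osc_\delta\gamma\le\delta\|w\|_\infty+2D_w(\gamma)$. So \eqref{eq:key} gives $\lim_{\delta\downarrow0}\limsup_k\E_k\osc_\delta\gamma\le2e(w)$ for every $w$, and this limit is zero. The initial laws converge and are therefore tight. By Markov's inequality and the criterion above, a subsequence of $\Pb_k$ converges weakly to a probability measure $\Pb$. Its marginal at each time $t$ is $\rho_t$.

\emph{The equation.} The function $D_w$ is continuous and nonnegative, so \eqref{eq:key} gives $\E D_w\le e(w)$. Since $\Pb$ has marginals $\rho_t$, we also have $\E\int_0^\tau|v-w|(t,\gamma_t)\,dt=e(w)$. Hence $v(t,\gamma_t)$ is almost surely integrable in $t$, and $\E D_v\le2e(w)$ for every $w$. Thus $D_v=0$ almost surely. That is, almost every path is an absolutely continuous solution of $\dot\gamma_t=v(t,\gamma_t)$.
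\end{proof}

\end{document}
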